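\documentclass[submission]{eptcs}
\providecommand{\event}{}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newenvironment{definition}{\begin{defi}\rm}{\end{defi}}
\newenvironment{theorem}{\begin{theo}\rm}{\end{theo}}
\newenvironment{proposition}{\begin{prop}\rm}{\end{prop}}
\newenvironment{lemma}{\begin{lemm}\rm}{\end{lemm}}
\newenvironment{corollary}{\begin{coro}\rm}{\end{coro}}
\newenvironment{proof}{\begin{trivlist}\item[\hspace{\labelsep}\bf Proof:]}{\hfill$\Box$\end{trivlist}}

\newcommand{\KS}{\mathbf{KS}}
\newcommand{\compl}{\mathbf{compl}}
\newcommand{\step}{\mathbf{step}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sis}{\models^{SIS}}
\newcommand{\tho}{\models^{t}}
\newcommand{\mix}{\leq_{mix}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\cA}{\mathcal{A}}
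\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\rr}{\mathsf{r}}

\begin{document}

\title{Exact Completeness Sets in Abstraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{Exact Completeness Sets in Abstraction}
\def\authorrunning{}
\maketitle

\begin{abstract}
An abstraction framework is complete for a formula if every model of the
formula has a finite abstraction that proves it. Gazda and Willemse identified
the $\mu$-calculus properties for which Generalised Kripke Modal Transition
Systems are complete when concrete structures may have infinitely many initial
states. They left open the case of finitely many initial states, both with and
without finite branching. We settle both cases. With finitely many initial
states, the complete formulae are, up to equivalence, those built from closed
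least-fixpoint free formulae by $\wedge$, $\vee$, $\lozenge$ and $\mu$. If the
structures are also finitely branching, $\Box$ joins this list. Under the
standard inductive semantics, equivalent formulae can differ in completeness.
We therefore give an exact criterion for individual formulae, and prove that
deciding completeness under this semantics is \textsc{ExpTime}-complete for each
of the three classes of structures. Under the thorough semantics, the problem
is decidable in doubly exponential time.
\end{abstract}

\section{Introduction}

A model checker cannot explore an infinite state space, and often not a large
finite one either. Abstraction replaces the concrete system by a small model
that records only some of its behaviour. A property proved on the small model
holds of the system. When the proof fails, one refines the abstraction and tries
again. This process can only succeed if a suitable finite abstraction exists.
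A framework is \emph{complete} for a formula if one exists for every system that
satisfies the formula.

We study this question for the modal $\mu$-calculus and for \emph{Generalised
Kripke Modal Transition Systems} (GTSs) \cite{SG04}, which have may transitions
and must hypertransitions. GTSs are complete for formulae without least
fixpoints \cite{AGJ04}. Gazda and Willemse \cite{GW12} call the set of all
formulae for which a framework is complete its \emph{completeness set}, and
consider three classes of concrete structures:
\begin{enumerate}
\item the class $\KS$ of all Kripke Structures;
\item its subclass $\KS_{fi}$ of structures with finitely many initial states;
\item the subclass $\KS_{fb}$ of $\KS_{fi}$ of finitely branching structures.
\end{enumerate}
Their main theorem says that over $\KS$ no property beyond the least-fixpoint
free ones can always be proved. Its proof needs infinitely many initial states.
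They show that the completeness set grows strictly from each class to the next,
and leave an exact characterisation for $\KS_{fi}$ and $\KS_{fb}$ as an open
problem. These two classes cover the usual situation of a program started in a
given state.

We solve this problem. Start from the closed least-fixpoint free formulae, and
close under conjunction, disjunction, least fixpoints and a set $O$ of
modalities. We show that, up to equivalence on Kripke Structures, the result is
the completeness set over $\KS_{fi}$ when $O=\{\lozenge\}$, and over $\KS_{fb}$
when $O=\{\lozenge,\Box\}$. The theorem of \cite{GW12} is the case
$O=\emptyset$.

A description up to equivalence does not yet tell us whether GTSs are complete
for a given formula. Under the standard inductive semantics, even a tautology
may be unprovable. For the same reason, the equality in the main theorem of
\cite{GW12} holds for properties and not for formulae, as we explain in
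Section~\ref{sec:prelim}. Our second result is an exact criterion at the level
of formulae. For each of the three classes, GTSs are complete for $\varphi$ under
the inductive semantics if and only if $\varphi$ is equivalent to one explicit
approximant, whose counters are bounded exponentially in $|\varphi|$. Deciding
this is \textsc{ExpTime}-complete. Under the thorough semantics the dependence on
syntax disappears, and we obtain a doubly exponential decision procedure. All of
this is stated in Theorem~\ref{thm:main}.

The main difficulty is that, over $\KS_{fi}$ and $\KS_{fb}$, the number of
fixpoint unfoldings that a proof needs may vary from model to model without any
common bound. We show that if every model has some bound, then a single bound
works for all models after an initial phase of the proof. This phase may only
use the modalities in $O$.

\paragraph{Related work.}
Dams and Namjoshi \cite{DN04,DN05} achieve completeness for the whole
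$\mu$-calculus by adding acceptance conditions to abstract models. We keep the
models fixed and ask which formulae they can handle.

The closest result in automata theory is due to Cavallari, Michalewski and
Skrzypczak \cite{CMS17}. They decide whether a regular language of binary trees
lies in the Borel class $\mathbf{\Pi}^0_2$, and show that it is then recognised
by a weak alternating automaton of index $(0,2)$. Our characterisation for
$\KS_{fb}$ under the thorough semantics is the counterpart of their theorem, in
dual form, for Kripke Structures. Their theorem does not address infinite
branching, which is what separates $\KS_{fi}$ from $\KS_{fb}$, or the inductive
semantics. Definability without least fixpoints, to which the thorough case for
$\KS$ amounts, was already known to be decidable in exponential time
\cite{KW02}. The inductive case for $\KS$ turns out to be a uniform boundedness
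problem of the kind treated in \cite{VB11,BOW14}. Our fragment for $\KS_{fi}$
applies the continuous least fixpoints of Fontaine \cite{Fon08} to
least-fixpoint free formulae. A collapse of non-uniform bounds to an eventually
uniform one was proved for pushdown games by Chatterjee and Fijalkow \cite{CF13}.

Our proof borrows several ideas. A player who prunes the runs of a counter
automaton, and the pumping argument for her finite-memory strategy, come from
Boja\'nczyk's limitedness game \cite{Boj15}. That game uses the monotone scores
of Colcombet and L\"oding \cite{CL08}, and our budgets are a variant of these and
of progress measures \cite{Jur00}. Games with restarts appear in
\cite{SW16,CMS17}, and breakpoints in \cite{MH84}. Reducing the thorough semantics
to an inductive one is the semantic minimisation of Godefroid and Huth
\cite{GH05}. To cope with infinite branching, we add two batches of pending
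obligations and a single order in which all finite bounds can be compared.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the definitions. In Section~\ref{sec:prov} we
determine when one given structure has a finite abstraction proving a formula.
Section~\ref{sec:compl} introduces a game that decides whether all models have
one, and derives the main theorem. Section~\ref{sec:concl} lists what remains
open.

\section{Preliminaries}
\label{sec:prelim}

We fix a countably infinite set of atomic propositions. A \emph{literal} is a
proposition or its negation.

\begin{definition}
A \emph{GTS} is a tuple $M=\langle S,S^0,R^+,R^-,L\rangle$ with states $S$,
initial states $S^0\subseteq S$, may transitions $R^-\subseteq S\times S$ and
must hypertransitions $R^+\subseteq S\times 2^S$. If $sR^+A$, then $sR^-t$ must
hold for every $t\in A$. The labelling $L$ gives each state a consistent set of
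literals. A \emph{Kripke Structure} is a GTS in which $L$ decides every
proposition at every state and $R^+=\{(s,\{t\})\mid sR^-t\}$. We do not require
states to have successors.
\end{definition}

\begin{definition}
A relation $H$ between the states of a Kripke Structure $K$ and those of a GTS
$M$ is a \emph{mixed simulation} if, whenever $sHa$:
\begin{itemize}
\item $L(a)\subseteq L(s)$;
\item every successor of $s$ is related to some may successor of $a$;
\item if $aR^+A$, then some successor of $s$ is related to some member of $A$.
\end{itemize}
If such an $H$ relates every initial state of $K$ to an initial state of $M$, we
write $K\mix M$ and call $M$ an \emph{abstraction} of $K$.
\end{definition}
If $s$ and $s'$ are related to the same abstract states, then $H$ remains a mixed
simulation after a transition into $s'$ is redirected to $s$. We refer to this
as \emph{redirection}.

Formulae of the $\mu$-calculus are in positive form:
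\[
\varphi ::= \top\mid\bot\mid l\mid X\mid\varphi\wedge\varphi\mid
\varphi\vee\varphi\mid\lozenge\varphi\mid\Box\varphi\mid
\mu X.\varphi\mid\nu X.\varphi .
\]
They are closed unless we say otherwise, and $\neg\varphi$ denotes the dual of
$\varphi$. The \emph{standard inductive semantics} assigns to $\varphi$ the set
$\sem{\varphi}$ of states of a GTS at which it is true. A literal $l$ is true at
$s$ if $l\in L(s)$. The formula $\lozenge\varphi$ is true at $s$ if $sR^+A$ for
some $A\subseteq\sem{\varphi}$, and $\Box\varphi$ is true at $s$ if all may
successors of $s$ lie in $\sem{\varphi}$. The other constructs have their usual
meaning. We write $M\sis\varphi$ if $S^0\subseteq\sem{\varphi}$. On Kripke
Structures this is the ordinary semantics, and we write $K\models\varphi$.
Entailment $\varphi\models\psi$ and equivalence $\varphi\equiv\psi$ always refer
to Kripke Structures, and $[\cL]_\equiv$ is the closure of a set $\cL$ of formulae
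under $\equiv$.

In the \emph{thorough semantics}, $M\tho\varphi$ means that $K\models\varphi$ for
all $K\mix M$. Mixed simulations carry truth from abstract to concrete states
\cite{SG08}, so $M\sis\varphi$ implies $M\tho\varphi$. This is \emph{soundness}.

\begin{definition}
For a class $\cC$ of Kripke Structures and ${\models^*}\in\{\sis,\tho\}$, the
\emph{completeness set} $\compl(\cC,\models^*)$ consists of the formulae
$\varphi$ such that every $K\in\cC$ with $K\models\varphi$ has a finite
abstraction $M$ with $M\models^*\varphi$.
\end{definition}
One abstraction has to serve all initial states of $K$, as in the proofs of
Theorems~5 and~6 of \cite{GW12}. Unlike that paper, we keep the unsatisfiable
formulae in the set. Removing them would not affect our complexity results,
since satisfiability is in \textsc{ExpTime} and our lower bound uses satisfiable
formulae only.

Throughout, $O$ is one of $\emptyset$, $\{\lozenge\}$ and $\{\lozenge,\Box\}$. We
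attach a class of structures and a fragment to each choice.

\begin{definition}
Let $\cC_\emptyset=\KS$, $\cC_{\{\lozenge\}}=\KS_{fi}$ and
$\cC_{\{\lozenge,\Box\}}=\KS_{fb}$. Let $\cL_\emptyset$ be the set of closed
formulae without $\mu$. For $O\neq\emptyset$, let $\cL_O$ be the set of closed
formulae generated by
\[
\chi ::= \theta\mid X\mid\chi\wedge\chi\mid\chi\vee\chi\mid\star\chi\mid\mu X.\chi
\qquad(\theta\in\cL_\emptyset,\ \star\in O).
\]
\end{definition}
For example, reachability $\mu X.(\rr\vee\lozenge X)$ is in $\cL_{\{\lozenge\}}$,
and termination $\mu X.\Box X$ is in $\cL_{\{\lozenge,\Box\}}$.

We use the following standard facts. Every satisfiable formula has a finite model
\cite{Koz88}, and satisfiability is \textsc{ExpTime}-complete \cite{FL79,GTW02}. An
infinite sequence of boundedly many priorities is \emph{even} or \emph{odd}
according to the greatest priority that occurs in it infinitely often. In all our
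games, a player who cannot move loses. Parity games are positionally determined,
and those with $h$ positions and $d$ priorities can be solved in time
$h^{\poly(d)}$ \cite{GTW02}. A nondeterministic B\"uchi word automaton with $n$
states has an equivalent deterministic parity automaton with $2^{\poly(n)}$ states
and $\poly(n)$ priorities, computable in time polynomial in $2^{\poly(n)}$ and the
size of the alphabet \cite{Pit07}.

\paragraph{Formulae and properties.}
Theorem~5 of \cite{GW12} states that $\compl(\KS,\sis)$ equals the closure of
$\cL_\emptyset$ under equivalence on GTSs. This equality needs a correction.
GTSs are complete over $\KS$ for
\[
\pp\vee\neg\pp\vee\mu X.(\rr\vee\lozenge X),
\]
because two abstract states suffice to record $\pp$. Where $\pp$ is unknown,
however, the formula expresses reachability of $\rr$. If it were equivalent on
finite GTSs to some $\theta\in\cL_\emptyset$, then replacing $\pp$ and $\neg\pp$
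by $\bot$ in $\theta$ would define reachability on finite Kripke Structures, and
hence on all. By \cite{AGJ04}, the disjoint union of all finite paths that reach
$\rr$ only at their last state would have a finite abstraction proving
reachability. Redirection on a long path shows that it has none.

Using $\equiv$ instead does not restore the equality. The formula
$(\mu X.\Box X)\vee(\nu Y.\lozenge Y)$ is valid. Consider a root with one outgoing
path of each finite length. A state of a finite GTS related to this root cannot
satisfy the second disjunct, by soundness. It has arbitrarily long may paths, so
it does not satisfy the first either.

The correct reading of the theorem is
$[\compl(\KS,\sis)]_\equiv=[\cL_\emptyset]_\equiv$. We shall prove this again
together with the other two cases.

\section{On Provability with Finite GTSs}
\label{sec:prov}

In Section~\ref{sec:aut} we express both semantics by one kind of automaton. In
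Section~\ref{sec:bud} we show that a finite abstraction exists exactly when this
automaton accepts within a finite budget. Section~\ref{sec:app} defines the
approximants used in the main theorem.

\subsection{Automata}
\label{sec:aut}

Fix a finite set $\Pi$ containing the propositions of the formulae under
discussion. A \emph{label} is a consistent set of literals over $\Pi$. It is
\emph{total} if it decides all of $\Pi$. We write $\lambda(s)$ for the restriction
of $L(s)$ to $\Pi$.

\begin{definition}
A \emph{$\mu$-automaton} $\cA=\langle P,p_0,\Gamma,\Lambda\rangle$ has a finite
set $P$ of states, an initial state $p_0$ and priorities
$\Lambda:P\to\mathbb{N}$. Each $\Gamma(p)$ is a set of \emph{transitions}
$(\lambda,E)$, with $\lambda$ a total label and $E\subseteq P$.

Acceptance on a Kripke Structure is a game. At $(p,s)$, Verifier picks
$(\lambda(s),E)\in\Gamma(p)$ and a relation $Z$ between $E$ and the successors of
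$s$ in which every element of either set occurs. Refuter picks a pair in $Z$ as
the next position. Verifier wins an infinite play if its priorities are even.
The state $s$ is accepted if she wins from $(p_0,s)$.
\end{definition}

\begin{theorem}[\cite{JW95}; for the bounds, \cite{KMV21}]
\label{thm:jw}
For every formula $\alpha$ one can construct, in time $2^{\poly(|\alpha|)}$, a
$\mu$-automaton with $\poly(|\alpha|)$ priorities that accepts exactly the states
satisfying $\alpha$.
\end{theorem}

The second kind of automaton is alternating and runs on GTSs.

\begin{definition}
A \emph{clause automaton} $\cP=\langle Q,q_0,\Delta,\Omega\rangle$ has a finite
set $Q$ of states, an initial state $q_0$ and priorities
$\Omega:Q\to\{0,\dots,d\}$. For each $q\in Q$ and label $\lambda$, the set
$\Delta(q,\lambda)$ consists of \emph{clauses} $(D,B)$ with $D,B\subseteq Q$. We
require $\Delta(q,\lambda')\subseteq\Delta(q,\lambda)$ whenever
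$\lambda\subseteq\lambda'$.

At a position $(q,s)$ of the acceptance game on a GTS, Refuter picks
$(D,B)\in\Delta(q,\lambda(s))$. Verifier then makes one of two moves:
\begin{itemize}
\item a $\lozenge$-move: she picks $q'\in D$ and $A$ with $sR^+A$, and Refuter
picks $s'\in A$;
\item a $\Box$-move: she picks $q'\in B$, and Refuter picks $s'$ with $sR^-s'$.
\end{itemize}
The round ends in $(q',s')$ and has priority $\Omega(q')$. Verifier wins an
infinite play if its priorities are even. The GTS is \emph{accepted} if she wins
from $(q_0,s)$ for every initial state $s$.
\end{definition}

\begin{lemma}
\label{lem:aut}
For every formula $\varphi$ there are clause automata $\cP^{SIS}_\varphi$ and
$\cP^t_\varphi$, computable in time $2^{\poly(|\varphi|)}$ and with
$\poly(|\varphi|)$ priorities, such that:
\begin{enumerate}
\item $\cP^{SIS}_\varphi$ has $\poly(|\varphi|)$ states and accepts a GTS $M$ iff
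$M\sis\varphi$;
\item $\cP^t_\varphi$ accepts a finite GTS $M$ iff $M\tho\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The inductive semantics is the ordinary semantics on the two-sorted graph of
states and hypertransitions, with $\lozenge$ read as a diamond followed by a box.
It is therefore captured by the usual evaluation parity game \cite{GTW02}, whose
positions pair a subformula with a state. Modalities are played as in the two
moves above, and Verifier wins at a literal iff it belongs to the label.

Let $Q$ consist of the pairs $(\psi,k)$ of a subformula and a priority, with
$\Omega(\psi,k)=k$ and $q_0=(\varphi,0)$. The \emph{local game} for $\psi$ and
$\lambda$ is the evaluation game from $\psi$ at a state labelled $\lambda$,
stopped at the first modal formula $\star\psi'$. A stopped play has
\emph{outcome} $(\star,(\psi',k))$, where $k$ is the greatest priority it has
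seen. Put $(D,B)$ in $\Delta((\psi,j),\lambda)$ if Refuter can ensure that each
local play is either won by him or stopped with an outcome in
$(\{\lozenge\}\times D)\cup(\{\Box\}\times B)$. Each of these exponentially many
tests is a parity game of polynomial size. Enlarging $\lambda$ only removes
clauses. Note that $\varphi$ need not be guarded.

If Refuter wins the evaluation game, he wins the acceptance game by always
offering the set of outcomes that his strategy allows in the current local game.
Conversely, if he wins the acceptance game, he wins the evaluation game by using
the local strategies that witness his clauses. In both directions, corresponding
plays with infinitely many modal steps have the same greatest recurring priority.
Determinacy gives the claim.

(2) Let $\langle P,p_0,\Gamma,\Lambda\rangle$ be a $\mu$-automaton for
$\neg\varphi$. The states of $\cP^t_\varphi$ are the pairs $(E,k)$, of priority
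$k$, where $E\subseteq P$ is a singleton or occurs in a transition and
$0\le k\le\max\Lambda+1$. The initial state is $(\{p_0\},0)$. For every $p\in E$
and $(\lambda',E')\in\Gamma(p)$ with $\lambda\subseteq\lambda'$, the set
$\Delta((E,k),\lambda)$ contains the clause
\[
D=\{(E',\Lambda(p)+1)\},\qquad B=\{(\{p'\},\Lambda(p)+1)\mid p'\in E'\}.
\]

Suppose that $H$ witnesses $K\mix M$ and that an initial state of $K$ violates
$\varphi$. Refuter follows an accepting strategy of the $\mu$-automaton on $K$.
At $((E,k),a)$ he keeps a position $(p,s)$ of that strategy with $p\in E$ and
$sHa$. The strategy supplies $(\lambda(s),E')$ and $Z$, and he plays the
corresponding clause. After a $\lozenge$-move with hypertransition $A$, the
relation $H$ provides a successor $s'$ related to some $a'\in A$, and $Z$
provides $p'\in E'$. After a $\Box$-move for $p'$, the relation $Z$ provides $s'$,
and $H$ provides a may successor $a'$. Priorities are shifted by one, so Refuter
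wins.

Conversely, let Refuter have a positional winning strategy from $(q_0,a_0)$, with
$a_0$ initial. The positions $v=(q,a)$ reachable under it are the states of a
finite Kripke Structure $K$ with initial state $(q_0,a_0)$. At each $v$, fix a
state $p_v$ and a transition $(\lambda',E')$ that generate his clause. Give $v$ a
labelling that extends $\lambda'\cup L(a)$. Its successors are the positions that
his strategy can reach in one round.

Every such round follows a may transition, and every hypertransition of $a$ is
answered in some round. So $(q,a)\mapsto a$ is a mixed simulation. Relating each
successor $v'$ to $p_{v'}$ is a legal move of the $\mu$-automaton, because
$p_{v'}\in E'$ and the $\Box$-moves cover $E'$. This strategy is accepting, again
by the shift of priorities. Hence $K\mix M$ and $K$ violates $\varphi$.
\end{proof}
The last structure is finite. So the thorough semantics of a finite GTS does not
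change if, as in \cite{GW12}, only concretisations from $\cC_O$ are considered.

\subsection{Budgets}
\label{sec:bud}

From now on, $\cP=\langle Q,q_0,\Delta,\Omega\rangle$ is a clause automaton with
priorities in $\{0,\dots,d\}$. A sequence of priorities is \emph{$m$-bounded} if
every finite contiguous block whose greatest entry $k$ is odd contains $k$ at
most $m$ times.

\begin{definition}
A \emph{budget} is either $-\infty$ or a tuple $u=(m,c_d,\dots,c_0)$ of natural
numbers with all $c_i\le m$. We call $m$ the \emph{level} of $u$. Tuples are
ordered lexicographically, and $-\infty$ is the least budget. The greatest budget
of level $m$ is $\overline{m}=(m,\dots,m)$.

Write $u|_k=(m,c_d,\dots,c_k)$. Let $u\cdot k$ be the greatest tuple $v$ such that
$v|_k\le u|_k$ if $k$ is even, and $v|_k<u|_k$ if $k$ is odd. If there is no such
tuple, or if $u=-\infty$, put $u\cdot k=-\infty$.
\end{definition}
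There are at most $(m+1)^{d+2}+1$ budgets up to $\overline m$.

\begin{lemma}
\label{lem:bud}
\begin{enumerate}
\item If $u\le v$, then $u\cdot k\le v\cdot k$. Moreover,
$\overline m\cdot k\le\overline m\le\overline{m+1}\cdot k$.
\item If $u\cdot k_1\cdots k_j\neq-\infty$ for all $j$, then $k_1k_2\dots$ is even.
\item If $k_1\dots k_j$ is $m$-bounded, then
$\overline m\cdot k_1\cdots k_j\neq-\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) is immediate from the definition.

For (2), suppose that the greatest recurring priority $k$ is odd. From some point
on, the truncations $(u\cdot k_1\cdots k_j)|_k$ never increase, and they decrease
at every occurrence of $k$. This is impossible in a well-order.

For (3), define budgets $u_0,\dots,u_j$ of level $m$. In $u_i$, let $c_k=m$ for
even $k$. For odd $k$, let $c_k$ be $m$ minus the number of occurrences of $k$ in
the longest suffix of $k_1\dots k_i$ that has no entry above $k$. This is
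non-negative by $m$-boundedness. From $u_{i-1}$ to $u_i$, the coordinates above
$k_i$ do not change. Coordinate $k_i$ drops by one if $k_i$ is odd, and does not
change otherwise. Hence $u_i\le u_{i-1}\cdot k_i$. Since $u_0=\overline m$,
item (1) gives $u_j\le\overline m\cdot k_1\cdots k_j$.
\end{proof}

The \emph{budget game} on a Kripke Structure has positions $(q,s,u)$. It is played
like the acceptance game, and a round ending in $(q',s')$ changes the budget to
$u\cdot\Omega(q')$. Verifier loses at positions with budget $-\infty$, and wins
all infinite plays.

Her winning positions are definable. For families $\xi,\zeta$ of formulae indexed
by $Q$, put
\[
\step_q(\xi,\zeta)=\bigvee_{\lambda\text{ total}}\Big(\bigwedge\lambda\ \wedge
\bigwedge_{(D,B)\in\Delta(q,\lambda)}\Big(\bigvee_{q'\in D}\lozenge\xi_{q'}\vee
\bigvee_{q'\in B}\Box\zeta_{q'}\Big)\Big).
\]
Let the formulae $\theta_{q,u}$ be the greatest solution of
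\[
\theta_{q,-\infty}=\bot,\qquad
\theta_{q,u}=\step_q(\xi,\xi)\quad\text{with }\xi_{q'}=\theta_{q',\,u\cdot\Omega(q')}
\quad(u\neq-\infty).
\]
The equations for the budgets up to $\overline m$ form a finite closed system.
Eliminating its variables one at a time gives $\theta_{q,u}\in\cL_\emptyset$. A
state $s$ satisfies $\theta_{q,u}$ iff Verifier wins from $(q,s,u)$. By
Lemma~\ref{lem:bud}(1), $\theta_{q,u}\models\theta_{q,v}$ whenever $u\le v$.

The next proposition combines the completeness result of \cite{AGJ04} with the
unfolding argument of \cite{GW12}, in the form that we need.

\begin{proposition}
\label{prop:prov}
A Kripke Structure $K$ has a finite abstraction accepted by $\cP$ iff
$K\models\theta_{q_0,\overline m}$ for some $m$. For such an $m$, there is an
accepted abstraction with at most $2^{|\Pi|}((m+1)^{d+2}+2)^{3|Q|}$ states.
\end{proposition}

\begin{proof}
Let $H$ witness $K\mix M$, where $M$ is accepted and has $n$ states. Fix a
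positional winning strategy of Verifier on $M$, and put $m=n|Q|$. Every play that
follows this strategy is $m$-bounded. Otherwise a position of odd priority would
recur with no greater priority in between, and Refuter could repeat that cycle
forever.

On $K$, Verifier accompanies the position $(q,s)$ by a position $(q,a)$ of such a
play, with $sHa$. Refuter's clause is also available at $(q,a)$, because
$\lambda(a)\subseteq\lambda(s)$. If her strategy makes a $\lozenge$-move with
hypertransition $A$, she moves to a successor of $s$ related to a member of $A$.
If it makes a $\Box$-move, she copies it, and matches Refuter's successor by a
related may successor of $a$. By Lemma~\ref{lem:bud}(3), she wins the budget game
from $(q_0,s,\overline m)$ for every initial $s$.

Conversely, let $K\models\theta_{q_0,\overline m}$. Identify states of $K$ that
agree on $\Pi$ and on all formulae $\theta_{q,u}$, $\lozenge\theta_{q,u}$ and
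$\Box\theta_{q,u}$ with $u\le\overline m$. These formulae form $3|Q|$ families that
are monotone in $u$, which gives the stated bound on the number of classes.

The classes are the states of a GTS $M$. A class is initial if it contains an
initial state, and it is labelled by $\lambda(s)$ for its members $s$. Put
$aR^-a'$ if some member of $a$ has a successor in $a'$. Put $aR^+A$ if $A$ is a set
of may successors of $a$ and every member of $a$ has a successor in $\bigcup A$.
Membership is then a mixed simulation, so $K\mix M$.

At a position $(q,a)$ on $M$, Verifier maintains a budget $u\le\overline m$ such
that the members of $a$ satisfy $\theta_{q,u}$. For any clause that Refuter picks,
one of its disjuncts $\star\theta_{q',u'}$, where $u'=u\cdot\Omega(q')$, holds at
all members of $a$. If $\star=\Box$, she makes the $\Box$-move for $q'$. If
$\star=\lozenge$, she picks $q'$ and the set of may successors of $a$ whose members
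satisfy $\theta_{q',u'}$. This set is a hypertransition. The invariant is
preserved in both cases, so the budget never becomes $-\infty$. She wins by
Lemma~\ref{lem:bud}(2).
\end{proof}

\subsection{Approximants}
\label{sec:app}

We now let Verifier postpone the start of the budget game. She may do so for
finitely many rounds, and only across modalities in $O$.

\begin{definition}
\label{def:app}
The \emph{approximant} $\chi^O_m$ of $\cP$ is the component $X_{q_0}$ of the least
solution of
\[
X_q=\step_q(\xi^\lozenge,\xi^\Box)\quad(q\in Q),\qquad\text{where }
\xi^\star_{q'}=
\begin{cases}
X_{q'}\vee\theta_{q',\overline m}&\text{if }\star\in O,\\
\theta_{q',\overline m}&\text{otherwise.}
\end{cases}
\]
\end{definition}
Variables occur only under modalities in $O$, and not at all if $O=\emptyset$.
Eliminating them gives $\chi^O_m\in\cL_O$.

\begin{lemma}
\label{lem:app}
If $K\in\cC_O$ and $K\models\chi^O_m$, then $K\models\theta_{q_0,\overline{m+j}}$
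for some $j$, and hence $\cP$ accepts a finite abstraction of $K$. For
$O=\emptyset$ one can take $j=1$.
\end{lemma}

\begin{proof}
Let $X^j_q$ be the $j$-th iterate of the system on $K$, starting from the empty
sets. We have $X^j_q\subseteq\sem{\theta_{q,\overline{m+j}}}$. This follows by
induction on $j$ from $\overline{m+j}\le\overline{m+j+1}\cdot\Omega(q')$ and the
equation for $\theta_{q,\overline{m+j+1}}$.

If $O=\emptyset$, the first iterate is the solution. Otherwise, the right-hand
sides preserve unions of increasing sequences of sets. Indeed, $\wedge$, $\vee$ and
$\lozenge$ always do, and $\Box$ does under finite branching. So the solution is
$\bigcup_jX^j_q$, and the finitely many initial states all lie in one $X^j_{q_0}$.
Proposition~\ref{prop:prov} supplies the abstraction.
\end{proof}

The same continuity shows that GTSs are complete for the fragments themselves.

\begin{proposition}
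\label{prop:frag}
$\cL_O\subseteq\compl(\cC_O,\sis)$.
\end{proposition}

\begin{proof}
For $\theta\in\cL_\emptyset$ this is the result of \cite{AGJ04}. It also follows
from Proposition~\ref{prop:prov}: we can give $\cP^{SIS}_\theta$ only even
priorities, and then no budget ever runs out.

Let $O\neq\emptyset$, $\chi\in\cL_O$ and $K\in\cC_O$. Obtain $\chi^n$ from $\chi$ by
replacing each $\mu X.\psi$, from the inside out, by its $n$-fold unfolding from
$\bot$. On every GTS, the sets $\sem{\chi^n}$ increase with $n$ and are contained in
$\sem{\chi}$. We claim that on $K$, for every formula $\psi$ of the grammar and
every increasing sequence of environments $\eta_n$ with union $\eta$,
\[
\sem{\psi}^{\eta}\subseteq\bigcup_n\sem{\psi^n}^{\eta_n}.
\]
We use induction on $\psi$. Variables and members of $\cL_\emptyset$ are trivial.
The connectives and the modalities in $O$ preserve increasing unions on $K$.

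For $\mu X.\psi$, put $f_n(V)=\sem{\psi^n}^{\eta_n[X:=V]}$,
$V_n=f_n^n(\emptyset)$ and $V=\bigcup_nV_n$. Then $V_n$ is the meaning of
$(\mu X.\psi)^n$ under $\eta_n$, and $V_n\subseteq f_n(V_n)\subseteq V_{n+1}$. The
induction hypothesis gives
$\sem{\psi}^{\eta[X:=V]}\subseteq\bigcup_nf_n(V_n)\subseteq V$. So $V$ contains the
least fixpoint, which proves the claim.

If $K\models\chi$, its finitely many initial states therefore satisfy a common
$\chi^n\in\cL_\emptyset$. A finite abstraction that proves $\chi^n$ also proves
$\chi$.
\end{proof}

\section{Completeness}
\label{sec:compl}

Fix $O$, a clause automaton $\cP$, and a formula $\alpha$ with $\mu$-automaton
$\cA=\langle P,p_0,\Gamma,\Lambda\rangle$. We ask whether every model of $\alpha$ in
$\cC_O$ has a finite abstraction accepted by $\cP$. Completeness for $\varphi$ is
the case in which $\alpha=\varphi$ and $\cP$ comes from Lemma~\ref{lem:aut}.

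\subsection{The completeness game}

One player, Builder, tries to construct a model of $\alpha$ on which Refuter
exhausts every budget. He records Refuter's obligations as \emph{tokens}. A
permanent token must defeat all budgets, and a temporary token must defeat one.
The game does not store any budgets. Instead his opponent, Pruner, announces which
temporary tokens survive, and she loses if she keeps one alive along an odd
sequence of priorities.

New temporary tokens can appear in every round, so we collect them in batches. An
open batch receives the new tokens while the previous, closed batch is being
cleared.

\begin{definition}
A position of the \emph{completeness game} is a tuple $(p,I_0,I_1,I_2)$ with
$p\in P$ and $I_0,I_1,I_2\subseteq Q$. Its \emph{tokens} are the pairs $(i,q)$ with
$q\in I_i$. They are \emph{permanent} if $i=0$ and \emph{temporary} otherwise. We
call $I_1$ the \emph{open} and $I_2$ the \emph{closed} batch. The game starts in
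$(p_0,\{q_0\},\emptyset,\emptyset)$, and each round has four steps.
\begin{enumerate}
\item Builder picks $(\lambda,E)\in\Gamma(p)$ and, for each token $x=(i,q)$, a
clause $(D_x,B_x)\in\Delta(q,\lambda)$.

\item Pruner picks a \emph{demand}. This is either a state $p'\in E$, or a pair
$(x,b)$ of a token $x$ and a state $b\in B_x$. In the second case Builder picks
$p'\in E$.

Every token $x=(i,q)$ now has a \emph{$\lozenge$-edge} to $(i,q')$ for each
$q'\in D_x$. If the demand is $(x,b)$, then $x$ also has a \emph{$\Box$-edge} to
$(i,b)$.

\item Pruner \emph{keeps} any subset of the edges that leave temporary tokens. Put
\begin{align*}
F&=\{q'\mid\text{some edge enters }(0,q')\},\\
J_0&=\{q'\mid\text{a $\star$-edge with $\star\in O$ enters }(0,q')\},\\
J_1&=F\cup\{q'\mid\text{a kept edge enters }(1,q')\},\\
J_2&=\{q'\mid\text{a kept edge enters }(2,q')\}.
\end{align*}
The tokens $(1,q')$ with $q'\in F$ are called \emph{fresh}.

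\item If $J_2\neq\emptyset$, the next position is $(p',J_0,J_1,J_2)$. Otherwise the
round is a \emph{breakpoint}, and the next position is $(p',J_0,\emptyset,J_1)$.
Each token $(1,q')$ is then renamed $(2,q')$; it retains its incoming edges, and
stays fresh if it was fresh.
\end{enumerate}
A \emph{trace} is a sequence $x_0x_1\dots$ of temporary tokens in consecutive
positions, joined by kept edges. Its priorities are those of the states of
$x_1,x_2,\dots$ Builder wins an infinite play iff one of the following holds:
\begin{description}
\item[(W1)] some infinite trace has odd priorities;
\item[(W2)] there are infinitely many breakpoints, and the sequence of priorities
$\Lambda(p)$ is even.
\end{description}
\end{definition}
Note that a trace is in the closed batch after passing one breakpoint, and cannot
pass a second. Also, every temporary token ends a trace, possibly a one-token
trace, that starts in a fresh token.

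Let $|\cA|$ count the states and transitions of $\cA$, and put
$z=|Q|+d+\max\Lambda$.

\begin{lemma}
\label{lem:solve}
The game is determined. Its winner can be computed in time
$(2|\cA|)^{\poly(z)}$, in addition to polynomial time in the size of $\cP$. In the
same time one can compute a number $N\le|\cA|^2\,2^{\poly(z)}$ with the following
property. If Pruner wins, she has a winning strategy under which the priorities of
every trace of every partial play are $N$-bounded.
\end{lemma}

\begin{proof}
Counting the intermediate steps of a round, the arena has at most
$|\cA|^2\,2^{\poly(|Q|)}$ positions. Describe a round by its kept edges, by whether
it is a breakpoint, and by $\Lambda(p')$. A nondeterministic B\"uchi automaton with
$\poly(z)$ states recognises the descriptions of the plays won by Builder. For (W1)
it guesses a trace and its greatest recurring priority. For (W2) it guesses the
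greatest recurring value of $\Lambda$, and waits alternately for that value and for
a breakpoint.

Determinise this automaton and take its product with the arena. The result is a
parity game with $h\le|\cA|^2\,2^{\poly(z)}$ positions and $\poly(z)$ priorities.
This gives determinacy and the time bound.

Put $N=2|Q|h$, and let Pruner use a positional winning strategy of the product
game. Suppose that a block of some trace has odd maximum $k$ and contains $k$ more
than $N$ times. There are at most $2|Q|$ temporary tokens, so two of these
occurrences have the same token and the same position of the product game. Builder
can repeat the rounds between them forever. The resulting play follows Pruner's
strategy and satisfies (W1), a contradiction.
\end{proof}

A winning strategy of Builder yields a counterexample. We play it against a Pruner
who tracks real budgets and hands out larger and larger ones.

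\begin{lemma}
\label{lem:builder}
If Builder wins, then some $K\in\cC_O$ satisfies $\alpha$ and has no finite
abstraction accepted by $\cP$.
\end{lemma}

\begin{proof}
Fix a winning strategy of Builder and a number $n$. We consider plays that follow
this strategy and in which round $j=1,2,\dots$ is annotated with a number $m_j$. If
$O=\{\lozenge\}$, every $m_j\ge n+j$ is admissible. In the other two cases only
$m_j=n+j$ is.

Each temporary token $x$ carries a budget $\beta(x)\neq-\infty$, and these budgets
determine Pruner's choice in step~3. An edge from a temporary token $x$ to $(i,q')$
\emph{offers} its target the budget $\beta(x)\cdot\Omega(q')$. In round $j$, every
fresh token is also offered $\overline{m_j}$. Pruner keeps an edge iff its offer
differs from $-\infty$ and is the greatest offer made to its target. Each temporary
token of the next position gets its greatest offer as its budget. Thus every target
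that receives an offer $u\neq-\infty$ becomes a token with budget at least $u$.

Let $K_n$ be the tree of all such annotated plays that consist of finitely many
complete rounds, with the root as its only initial state. A node has one child for
each demand and each admissible annotation of the next round. It is labelled by the
$\lambda$ that Builder picks next, and propositions outside $\Pi$ are false. Builder
is never stuck, since his strategy is winning. So $K_n\in\KS_{fi}$, and
$K_n\in\KS_{fb}$ unless $O=\{\lozenge\}$.

Along a kept edge from $x$ to $x'=(i,q')$ we have
$\beta(x')=\beta(x)\cdot\Omega(q')\neq-\infty$. By Lemma~\ref{lem:bud}(2), no branch
satisfies (W1). Hence \emph{every infinite branch of $K_n$ satisfies} (W2).

It follows that $K_n\models\alpha$. At each node, let $\cA$ use Builder's transition
$(\lambda,E)$ and relate every child to the state $p'$ of its last round. This is
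legal because every member of $E$ is a demand, and it is accepting by (W2).

\medskip\noindent
\emph{Claim 1. If $x=(i,q)$ is a temporary token at a node $v$ and $u\le\beta(x)$,
then Refuter wins the budget game from $(q,v,u)$.}

Refuter \emph{follows the token}: he plays the clause $(D_x,B_x)$, and answers a
$\Box$-move for $b\in B_x$ with a child whose demand is $(x,b)$. Suppose that the
round ends in $(q',v')$. Whichever move Verifier made, the last round of $v'$ has an
edge from $x$ to $(i,q')$. This edge offers at least $u\cdot\Omega(q')$, by
Lemma~\ref{lem:bud}(1). So either the new budget is $-\infty$ and Refuter has won, or
the target is a token at $v'$ whose budget is at least the new budget. In the second
case he follows that token.

If this went on forever, the play would follow an infinite branch. After the first
breakpoint, the followed token would be in the closed batch and would stay there. No
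further breakpoint could occur, contradicting (W2). Refuter is never stuck, so he
wins.

\medskip\noindent
\emph{Claim 2. If $O\neq\emptyset$ or $m\le n$, then the root of $K_n$ does not
satisfy $\theta_{q_0,\overline m}$.}

Refuter starts by following the permanent token $(0,q_0)$ in the same way. If
$O=\{\lozenge\}$, he answers a $\Box$-move in round $j$ with a child that has
$m_j\ge m$. The budget of the play never exceeds $\overline m$.

Suppose that round $j$ ends in $(q',v')$. Then $q'\in F$, so $v'$ has a temporary
token with state $q'$ and budget at least $\overline{m_j}$. If $m_j\ge m$, Refuter
wins by Claim~1. Otherwise the modality of the round lies in $O$:
\begin{itemize}
\item if $O=\emptyset$, this case does not arise, because $m_1\ge n\ge m$;
\item if $O=\{\lozenge\}$, the round was a $\lozenge$-move, by Refuter's choice of
children;
\item if $O=\{\lozenge,\Box\}$, there is nothing to check.
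\end{itemize}
So $(0,q')$ is a permanent token at $v'$, and Refuter continues with it. Since
$m_j\ge j$, this phase ends after finitely many rounds. The claim follows.

\medskip
Take $K=K_0$ if $O\neq\emptyset$, and the disjoint union of all $K_n$ if
$O=\emptyset$. Then $K\in\cC_O$ and $K\models\alpha$, but
$K\models\theta_{q_0,\overline m}$ holds for no $m$. Proposition~\ref{prop:prov}
completes the proof.
\end{proof}

A winning strategy of Pruner yields one bound for all models. To see this, we let
Builder play from a supposed counterexample, with a deadline for each batch.

\begin{lemma}
\label{lem:pruner}
If Pruner wins, then $\alpha\models\chi^O_N$, where $N$ is the number from
Lemma~\ref{lem:solve}.
\end{lemma}

\begin{proof}
Suppose not. By the finite model property, $\alpha\wedge\neg\chi^O_N$ holds at a state
$s_0$ of a finite Kripke Structure. Fix an accepting strategy of $\cA$ from
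$(p_0,s_0)$. Let the sets $X_q$ be the least solution of the system in
Definition~\ref{def:app} for $m=N$, so that $s_0\notin X_{q_0}$. The equation for $X_q$
gives:
\begin{description}
\item[(A)] If $s\notin X_q$, there is a clause $(D,B)\in\Delta(q,\lambda(s))$ with the
following properties. For each $q'\in D$, every successor of $s$ violates
$\xi^\lozenge_{q'}$. For each $q'\in B$, some successor of $s$ violates
$\xi^\Box_{q'}$.
\end{description}
For $t\in\mathbb{N}$, let $w_t(q,s)$ be the greatest budget $u\le\overline N$ such that
Refuter can win the budget game from $(q,s,u)$ within $t$ rounds. In particular,
$w_0(q,s)=-\infty$. The first round of such a strategy gives:
\begin{description}
\item[(B)] If $w_t(q,s)\neq-\infty$, then $t\ge1$ and there is a clause
$(D,B)\in\Delta(q,\lambda(s))$ such that
\[
w_t(q,s)\cdot\Omega(q')\le w_{t-1}(q',s').
\]
For each $q'\in D$ this holds for every successor $s'$ of $s$, and for each $q'\in B$
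it holds for some successor $s'$.
\end{description}
Only finitely many positions have a budget up to $\overline N$. So there is an
$\ell\ge1$ such that:
\begin{description}
\item[(C)] If $s$ violates $\theta_{q,\overline N}$, then $w_t(q,s)=\overline N$ for all
$t\ge\ell$.
\end{description}

We let Builder play against the strategy of Lemma~\ref{lem:solve}. At a position
$(p,I_0,I_1,I_2)$ he remembers a state $s$ and a timer $t\ge1$. Initially $s=s_0$ and
$t=\ell$. The closed batch has $t_2=t$ rounds left, and the open batch has
$t_1=t+\ell$. He maintains three invariants.
\begin{enumerate}
\item[(i)] The pairs $(p,s)$ seen so far form a play that follows the accepting
strategy of $\cA$.
\item[(ii)] $s\notin X_q$ for all $q\in I_0$.
\item[(iii)] If a trace with priorities $k_1\dots k_j$, where $j\ge0$, leads from a
fresh token to a current token $(i,q)$, then
$\overline N\cdot k_1\cdots k_j\le w_{t_i}(q,s)$.
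\end{enumerate}
These hold initially. Every temporary token ends a trace as in (iii), and this trace is
$N$-bounded. By Lemma~\ref{lem:bud}(3), invariant (iii) therefore implies
\begin{equation}
\label{eq:alive}
w_{t_i}(q,s)\neq-\infty\quad\text{for every temporary token }(i,q).
\end{equation}

In step~1, Builder plays the transition $(\lambda(s),E)$ of the accepting strategy,
which comes with a relation $Z$. For permanent tokens he picks the clauses given by
(A). For a temporary token $(i,q)$ he picks the clause given by (B) for
$w_{t_i}(q,s)$, which exists by \eqref{eq:alive}.

If Pruner demands $p'\in E$, he moves to a successor $s'$ with $p'Zs'$. If she demands
$(x,b)$, he moves to the successor $s'$ that (A) or (B) provides for $x$ and $b$, and
picks $p'$ with $p'Zs'$. So Builder is never stuck, and (i) is preserved.

If a $\star$-edge enters $(0,q')$, then $s'$ violates $\xi^\star_{q'}$. Hence $s'$
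violates $\theta_{q',\overline N}$, and $s'\notin X_{q'}$ if $\star\in O$. This
preserves (ii).

We next check (iii) for $s'$ and $t_i-1$, before any renaming in step~4. For a trace
extended by a kept edge, it follows from (B) and Lemma~\ref{lem:bud}(1). For the
one-token trace at a fresh token $(1,q')$, it follows from (C), because $s'$ violates
$\theta_{q',\overline N}$ and $t_1-1\ge\ell$.

It remains to update the timer. If the round is a breakpoint, Builder sets it to
$t_1-1\ge1$. Then (iii) holds for the renamed tokens, and the new open batch is empty.
Otherwise he sets it to $t-1$, and (iii) holds for both batches. In this case the closed
batch is non-empty, so \eqref{eq:alive} at the new position shows that $t-1\ge1$.

The timer stays positive and decreases in every round that is not a breakpoint. So if
the play is infinite, it has infinitely many breakpoints, and by (i) it satisfies (W2).
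If it is finite, Pruner is stuck. Builder wins in both cases, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:game}
The following are equivalent:
\begin{enumerate}
\item every $K\in\cC_O$ with $K\models\alpha$ has a finite abstraction accepted by $\cP$;
\item Pruner wins the completeness game;
\item $\alpha\models\chi^O_N$, where $N$ is the number from Lemma~\ref{lem:solve}.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:builder} and determinacy show that (1) implies (2).
Lemma~\ref{lem:pruner} shows that (2) implies (3), and Lemma~\ref{lem:app} that (3)
implies (1).
\end{proof}

\subsection{The three completeness sets}

One more ingredient is needed for the main theorem, namely a lower bound.

\begin{lemma}
\label{lem:hard}
The sets $\compl(\cC_O,\sis)$ and $\compl(\cC_O,\tho)$ are \textsc{ExpTime}-hard, even
when the input is required to be satisfiable.
\end{lemma}

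\begin{proof}
We reduce from unsatisfiability. Given $\psi$, take propositions $\pp,\rr$ that do not
occur in it, and consider the satisfiable formula
\[
\varphi=\rr\vee\big(\lozenge\psi\wedge
\nu X.\mu Y.((\pp\wedge\lozenge X)\vee\lozenge Y)\big).
\]
Its last conjunct says that some path meets $\pp$ infinitely often.

If $\psi$ is unsatisfiable, all initial states of a model of $\varphi$ satisfy $\rr$.
Take an initial abstract state labelled $\{\rr\}$ and a second, unlabelled state, with
all may transitions and no hypertransitions. This GTS abstracts every model of $\varphi$
and proves $\varphi$ under both semantics.

If $\psi$ is satisfiable, take a finite structure in which $\psi$ holds at some state
and $\pp$ is false everywhere. Add an infinite path $s_0s_1\dots$, with $\pp$ true at
$s_j$ iff $j$ is a square, and a transition from $s_0$ to the state satisfying $\psi$.
Make $\rr$ false everywhere and $s_0$ the only initial state. The resulting
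$K\in\KS_{fb}$ satisfies $\varphi$.

Let $M$ be any finite abstraction of $K$. In a long enough gap between two squares there
are $i<j$ such that $s_i$ and $s_j$ are related to the same abstract states. Redirect the
transition from $s_{j-1}$ to $s_i$. The new structure is still abstracted by $M$, but no
path from $s_0$ meets $\pp$ infinitely often. So $M$ does not prove $\varphi$ under the
thorough semantics, and by soundness not under the inductive one either.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $(\cC,O)$ be one of $(\KS,\emptyset)$, $(\KS_{fi},\{\lozenge\})$ and
$(\KS_{fb},\{\lozenge,\Box\})$.
\begin{enumerate}
\item We have
\[
\cL_O\ \subseteq\ \compl(\cC,\sis)\ \subseteq\ \compl(\cC,\tho)\ =\ [\cL_O]_\equiv .
\]
In particular, $[\compl(\cC,\sis)]_\equiv=[\cL_O]_\equiv$.

\item For every formula $\varphi$ one can compute a number $N\le2^{\poly(|\varphi|)}$
such that
\[
\varphi\in\compl(\cC,\sis)\quad\text{iff}\quad\varphi\equiv\chi^O_N,
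\]
where $\chi^O_N\in\cL_O$ is the approximant of $\cP^{SIS}_\varphi$.

\item Membership in $\compl(\cC,\sis)$ is \textsc{ExpTime}-complete. Membership in
$\compl(\cC,\tho)$ is \textsc{ExpTime}-hard and decidable in doubly exponential time.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cP$ be $\cP^{SIS}_\varphi$ or $\cP^t_\varphi$. We first show that every approximant
of $\cP$ entails $\varphi$. Otherwise some finite structure $K$ with one initial state
satisfies $\chi^O_m\wedge\neg\varphi$. As $K\in\cC$, Lemma~\ref{lem:app} gives a finite
abstraction of $K$ accepted by $\cP$. Lemma~\ref{lem:aut} and soundness then give
$K\models\varphi$, a contradiction.

Now apply Theorem~\ref{thm:game} with $\alpha=\varphi$. For either semantics, $\varphi$
lies in the completeness set iff Pruner wins the corresponding game, and this holds iff
$\varphi\equiv\chi^O_N$.

For $\cP^{SIS}_\varphi$, the parameter $z$ is polynomial and $|\cA|$ is exponential in
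$|\varphi|$, by Theorem~\ref{thm:jw} and Lemma~\ref{lem:aut}. Lemma~\ref{lem:solve}
therefore gives (2) and the \textsc{ExpTime} upper bound. For $\cP^t_\varphi$, the
parameter $z$ is exponential, which gives the doubly exponential bound. Together with
Lemma~\ref{lem:hard}, this proves (3).

In (1), the first inclusion is Proposition~\ref{prop:frag} and the second is soundness.
The set $\compl(\cC,\tho)$ is closed under $\equiv$ by definition, so it contains
$[\cL_O]_\equiv$. Conversely, each of its members is equivalent to an approximant, and
approximants belong to $\cL_O$.
\end{proof}

Gazda and Willemse also measure the largest size that a smallest abstraction proving
$\varphi$ can have, as the concrete model ranges over $\KS$. This quantity turns out to be
either infinite or at most exponential.

\begin{corollary}
If $\varphi\in\compl(\KS,\sis)$, then every model of $\varphi$ has an abstraction $M$ with
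$M\sis\varphi$ and at most $2^{\poly(|\varphi|)}$ states.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(2) and Lemma~\ref{lem:app}, every model of $\varphi$ satisfies
$\theta_{q_0,\overline{N+1}}$. The size bound of Proposition~\ref{prop:prov} is then
exponential, since $|\Pi|$, $|Q|$, $d$ and $\log N$ are polynomial in $|\varphi|$.
\end{proof}

Since $\alpha$ and $\cP$ are independent in Theorem~\ref{thm:game}, we can also look for a
formula of the fragment between two given formulae.

\begin{corollary}
Given $\alpha$ and $\varphi$, one can decide in doubly exponential time whether some
$\chi\in\cL_O$ satisfies $\alpha\models\chi$ and $\chi\models\varphi$.
\end{corollary}

\begin{proof}
Play the game for $\alpha$ and $\cP^t_\varphi$. If Pruner wins, $\chi^O_N$ is such a
formula. Conversely, let $\chi$ be one. By Proposition~\ref{prop:frag}, every model of
$\alpha$ in $\cC_O$ has a finite abstraction $M$ with $M\sis\chi$. Then $M\tho\varphi$, so
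Pruner wins by Theorem~\ref{thm:game}.
\end{proof}

\section{Conclusions and future work}
\label{sec:concl}

We have determined the completeness sets of GTSs for all three classes of Kripke
Structures considered in \cite{GW12}. Each finiteness assumption admits exactly one more
modality into the least fixpoints: finitely many initial states admit $\lozenge$, and
finite branching then admits $\Box$. The inductive and the thorough semantics are complete
for the same properties, although not for the same formulae. Under the inductive
semantics, testing whether a finite abstraction always exists has the same complexity as
testing satisfiability.

Two questions remain. First, our bounds for the thorough semantics do not match. The upper
bound is not optimal for $\KS$ \cite{KW02}, and we do not know whether exponential time
suffices for $\KS_{fi}$. Second, the abstractions in Proposition~\ref{prop:prov} use
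hypertransitions, so our results do not determine the completeness sets of ordinary Kripke
Modal Transition Systems.

\begin{thebibliography}{99}

\bibitem{AGJ04} L.~de Alfaro, P.~Godefroid and R.~Jagadeesan.
Three-valued abstractions of games: uncertainty, but with precision. LICS 2004.

\bibitem{BOW14} A.~Blumensath, M.~Otto and M.~Weyer.
Decidability results for the boundedness problem.
\emph{Logical Methods in Computer Science} 10(3), 2014.

\bibitem{Boj15} M.~Boja\'nczyk. Star height via games. LICS 2015. arXiv:1708.03603.

\bibitem{CMS17} F.~Cavallari, H.~Michalewski and M.~Skrzypczak.
A characterisation of $\mathbf{\Pi}^0_2$ regular tree languages.
MFCS 2017, LIPIcs 83, 56:1--56:14.

\bibitem{CF13} K.~Chatterjee and N.~Fijalkow.
Infinite-state games with finitary conditions. CSL 2013. arXiv:1301.2661.

\bibitem{CL08} T.~Colcombet and C.~L\"oding.
The nesting depth of disjunctive $\mu$-calculus for tree languages and the limitedness
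problem. CSL 2008.

\bibitem{DN04} D.~Dams and K.~S.~Namjoshi.
The existence of finite abstractions for branching time model checking. LICS 2004.

\bibitem{DN05} D.~Dams and K.~S.~Namjoshi. Automata as abstractions. VMCAI 2005.

\bibitem{FL79} M.~J.~Fischer and R.~E.~Ladner.
Propositional dynamic logic of regular programs.
\emph{Journal of Computer and System Sciences} 18(2), 1979.

\bibitem{Fon08} G.~Fontaine. Continuous fragment of the $\mu$-calculus. CSL 2008.

\bibitem{GW12} M.~Gazda and T.~A.~C.~Willemse.
Expressiveness and completeness in abstraction. EXPRESS/SOS 2012. arXiv:1208.2748.

\bibitem{GH05} P.~Godefroid and M.~Huth.
Model checking vs.\ generalized model checking: semantic minimizations for temporal
logics. LICS 2005.

\bibitem{GTW02} E.~Gr\"adel, W.~Thomas and T.~Wilke, editors.
\emph{Automata, Logics, and Infinite Games}. LNCS 2500, Springer, 2002.

\bibitem{JW95} D.~Janin and I.~Walukiewicz.
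Automata for the modal $\mu$-calculus and related results. MFCS 1995.

\bibitem{Jur00} M.~Jurdzi\'nski.
Small progress measures for solving parity games. STACS 2000.

\bibitem{Koz88} D.~Kozen. A finite model theorem for the propositional $\mu$-calculus.
\emph{Studia Logica} 47(3), 1988.

\bibitem{KMV21} C.~Kupke, J.~Marti and Y.~Venema.
On the size of disjunctive formulas in the $\mu$-calculus. GandALF 2021.
arXiv:2109.08310. See Theorems 1.2 and 5.1.

\bibitem{KW02} R.~K\"usters and T.~Wilke.
Deciding the first level of the $\mu$-calculus alternation hierarchy. FSTTCS 2002.

\bibitem{MH84} S.~Miyano and T.~Hayashi. Alternating finite automata on $\omega$-words.
\emph{Theoretical Computer Science} 32, 1984.

\bibitem{Pit07} N.~Piterman.
From nondeterministic B\"uchi and Streett automata to deterministic parity automata.
\emph{Logical Methods in Computer Science} 3(3), 2007.

\bibitem{SG04} S.~Shoham and O.~Grumberg.
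Monotonic abstraction-refinement for CTL. TACAS 2004.

\bibitem{SG08} S.~Shoham and O.~Grumberg.
3-valued abstraction: more precision at less cost.
\emph{Information and Computation} 206(11), 2008.

\bibitem{SW16} M.~Skrzypczak and I.~Walukiewicz.
Deciding the topological complexity of B\"uchi languages. ICALP 2016.

\bibitem{VB11} M.~Vanden Boom. Weak cost monadic logic over infinite trees. MFCS 2011.

\end{thebibliography}

\end{document}
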